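# Counting Instead of Eliminating: The Multi-Armed Bandit and Reinforcement Learning Problems with Known Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to find the best of $n$ arms when the expected rewards are known, their assignment to the arms is not, and the number of samples must be bounded on every trajectory. In terms of the gaps $\Delta_i$, earlier work places the coefficient of $\log(1/\delta)$ in the sample complexity between $\max_i i\Delta_i^{-2}$ and $\sum_i\Delta_i^{-2}$. We show that neither is the answer, and we determine the coefficient up to a universal constant for every instance with biases in $[1/4,3/4]$. We also give an efficient algorithm that counts the arms in groups of similar bias and never eliminates. Its coefficient is optimal within a factor $O(\log\log n)$, whereas every elimination algorithm can lose a factor $\log n$. As a consequence, shrinking the gaps can make the problem $\log n$ times easier. For an MDP that is known up to the names of its actions, counting replaces the term $|S||A|\log(1/\delta)$ by $(|S|+|A|)\log(1/\delta)$.

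## 1. Introduction

Suppose that we are given $n$ coins together with the list of their biases, $p_1>p_2\ge\dots\ge p_n$, but are not told which coin has which bias. Within a fixed number of tosses we must name the best coin, with error probability at most $\delta$. Even-Dar et al. (2006) use this problem to introduce Successive Elimination. Their algorithm consults the list only to schedule its eliminations. We ask whether the list can be put to better use, and what the sample complexity of a given list is.

Let $\Delta_i=p_1-p_i$, and put
$$H_1=\sum_{i\ge2}\frac1{\Delta_i^2},\qquad H_2=\max_{i\ge2}\frac{i}{\Delta_i^2}.$$
We have $H_1\le H_2\ln n$, and the ratio can be of order $\log n$. Theorem 7 of Even-Dar et al. (2006) gives the upper bound $O(H_1\log(n/\delta))$. Audibert et al. (2010) give the lower bound $\Omega(H_2\log(1/\delta))$ as $\delta\to0$. Mannor and Tsitsiklis (2004) settle the worst case over lists, and Simchowitz et al. (2017) show that $\Omega(H_1)$ samples are needed at constant confidence.

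Later results suggest that $H_1$ is the right coefficient, but they concern other problems. The fixed-budget lower bounds of Kaufmann et al. (2016) and Carpentier and Locatelli (2016) involve $H_1$, but their alternative instances change the list. The gap-entropy theorem (Aronow et al., 2026) concerns unknown means and the expected number of samples. For general families of instances, Nitinawarat et al. (2013) bound the error exponent and Komiyama et al. (2022) express it as a limit of games of growing dimension. To our knowledge these expressions have not been evaluated for a general list of biases.

Our starting point is that the best arm cannot hide without leaving a trace. If it looks like a member of some group of inferior arms, that group appears to have one member too many. It then suffices to re-examine this one group. The coefficient of $\log(1/\delta)$ becomes a maximum over groups, while an elimination algorithm pays the sum. Counting requires the groups to be distinguishable from each other, so the answer depends on the distances between inferior arms as well as on their gaps.

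### Overview of the paper

Section 2 gives the model. Section 3 treats the bandit problem and first shows that elimination always costs $\Omega(H_1\log(1/\delta))$. It then presents the three main results.

- The *Census* algorithm replaces the coefficient $H_1$ by a quantity $G\le H_1$, the cost of the most expensive group in the best grouping (Theorem 7).
- For small $\delta$ the sample complexity is $\Theta(H_*\log(1/\delta))$, where $H_*$ is defined by an extremal problem for doubly stochastic matrices (Theorem 12).
- We have $\Omega(G/\log\log n)\le H_*\le6G$, and the factor $\log\log n$ cannot be improved (Theorem 14 and Proposition 18).

Both $H_*=\Theta(H_1)$ and $H_*=\Theta(H_2)$ occur on lists with $H_1/H_2=\Theta(\log n)$. Section 4 extends the results to MDPs, where the advantage over elimination is polynomial.

## 2. Model and Preliminaries

We define the bandit problem in Section 2.1 and its MDP counterpart in Section 2.2. Section 2.3 collects two standard bounds.

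### 2.1 Multi-Armed Bandit with Known Biases

There are $n\ge2$ arms with binary rewards. The vector $\theta$ of their expected rewards is an unknown rearrangement of the known list $p$. We call the indices of $p$ *ranks*, and fix a bijection that gives each arm $a$ a *true rank* $k$ with $\theta_a=p_k$. Our upper bounds extend to rewards in $[0,1]$, by replacing a reward $r$ with the toss of a coin of bias $r$. Throughout, $\delta\le1/4$.

**Definition 1** *An algorithm is $(0,\delta)$-PAC with sample complexity $T$ if, for every rearrangement, it takes at most $T$ samples on every trajectory and outputs the best arm with probability at least $1-\delta$. The least such $T$ is denoted by $T(p,\delta)$.*

**Definition 2** *An elimination algorithm keeps a set of surviving arms, initially all of them. In each step it either samples every survivor once or discards a survivor permanently. It outputs the last survivor. Its decisions may depend arbitrarily on the history and on $p$.*

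### 2.2 Markov Decision Processes

We are given an MDP with states $S$, actions $A$, discount factor $\gamma$ and rewards in $[0,R_{max}]$. Let $V^*$ and $Q^*$ be its optimal value functions, and let $V_{max}=R_{max}/(1-\gamma)$. We assume that $|A|\ge2$ and that each state has a unique optimal action.

The environment is obtained from this MDP by an unknown permutation of the actions in each state. The learner may sample a reward and a next state from any state-action pair. It must output the optimal policy, and its sample complexity is defined as in Definition 1. Each step of an elimination algorithm now acts on the surviving actions of one state.

### 2.3 Two Standard Bounds

**Lemma 3** *(Hoeffding, 1963) The average of $t$ independent identically distributed variables in $[0,1]$ differs from its expectation by more than $u$ with probability at most $2e^{-2tu^2}$.*

**Lemma 4** *(i) Let $\mathbf P_x$ and $\mathbf P_\theta$ be the laws of a run, up to a bounded stopping time, under mean vectors $x$ and $\theta$ with entries in $[1/4,3/4]$. If $N_a$ is the number of samples of arm $a$, then*
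$$\mathrm{KL}(\mathbf P_x\|\mathbf P_\theta)\le\frac83\sum_a\mathbb E_x[N_a](x_a-\theta_a)^2 .$$
*(ii) If an event has probability at least $1/2$ under $\mathbf P$ and at most $\delta$ under $\mathbf P'$, then $\mathrm{KL}(\mathbf P\|\mathbf P')\ge\frac12\ln\frac1{4\delta}$.*

These follow from the chain rule and the data processing inequality (see Kaufmann et al., 2016). The constant in (i) holds because the second derivative of the binary divergence in its first argument is at most $16/3$ on $[1/4,3/4]$.

## 3. PAC Bounds for the Bandit Problem with Known Biases

We begin with the limit of elimination. A routine exchange argument shows that, for $\delta\le1/n$, the bound of Even-Dar et al. (2006) cannot be improved within this class.

**Theorem 5** *If $p\in[1/4,3/4]^n$, every $(0,\delta)$-PAC elimination algorithm has sample complexity at least $\frac3{32}H_1\ln\frac1{4\delta}$.*

**Proof** Let $\theta=p$, and let $\theta'$ be $\theta$ with arms $1$ and $i$ exchanged. Stop the run when one of these two arms is discarded. Both have then been sampled the same number of times, say $\tau_i$. The discarded arm is $i$ with probability at least $1-\delta$ under $\theta$, and at most $\delta$ under $\theta'$. Lemma 4 gives $\frac{16}3\Delta_i^2\,\mathbb E_\theta[\tau_i]\ge\frac12\ln\frac1{4\delta}$. Summing over $i\ge2$ proves the claim. ■

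### 3.1 The Census Algorithm

The cost of a group measures how many samples are needed to check that its presumed members belong to it.

**Definition 6** *For an interval of ranks $I$ and a rank $l\in I$, let*
$$d_I(l)=\min_{k\in\{1,\dots,n\}\setminus I}|p_l-p_k|,\qquad c(I)=\sum_{l\in I}\frac1{d_I(l)^2}\in(0,\infty].$$
*A grouping $\mathcal P$ is a partition of $\{2,\dots,n\}$ into intervals, called groups. Put*
$$G_{\mathcal P}=\max_{I\in\mathcal P}c(I),\qquad W_{\mathcal P}=\sum_{I\in\mathcal P}c(I),\qquad G=\min_{\mathcal P}G_{\mathcal P}.$$

An optimal grouping can be found by dynamic programming over prefixes in $O(n^3)$ operations. The grouping with a single group has $G_{\mathcal P}=W_{\mathcal P}=H_1$.

Fix a grouping of finite cost, and treat $\{1\}$ as an additional group. Write $d_l=d_I(l)$, where $I$ is the group of $l$. Since $d_1=\Delta_2\ge d_2$, the additional group costs at most $G_{\mathcal P}$. Let
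$$\lambda=32\ln(17n^3),\qquad t_l=\lceil\lambda/d_l^2\rceil\le2\lambda/d_l^2 .$$
The algorithm keeps a *label* for each arm, which is a guess of its rank. It uses two procedures, and each call takes fresh samples.

- *Label*$(a)$ goes through the ranks $l$ in order of increasing $t_l$, extending its sample of arm $a$ to size $t_l$. It stops and gives $a$ the label $l$ as soon as the average is within $d_l/8$ of $p_l$. If this never happens, it assigns an arbitrary label.
- *Test*$(a)$ takes $t_l$ samples of arm $a$, where $l$ is its label. The arm *passes* if the average is within $d_l/2$ of $p_l$.

An arm with label $l$ *fits* rank $k$ if $|p_k-p_l|<d_l$. In that case $k$ and $l$ are in the same group, and $d_k<2d_l$. A set of arms *can be placed* if its members can be given distinct ranks that they fit, which is a bipartite matching problem. If all the arms can be placed, exactly one has label 1.

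> **Input:** $\delta>0$, the list $p$, a grouping $\mathcal P$
> **Output:** An arm
> Set $f=\lfloor\ln(1/\delta)/\ln n\rfloor$ and *Label* every arm. Then perform $2f+1$ rounds of the following steps.
> 1. If all the arms can be placed, let $Z$ consist of the arm with label 1. Otherwise let $Z$ be an inclusion-minimal set that cannot be placed.
> 2. *Test* every arm in $Z$.
> 3. If some arm fails, *Label* one such arm again. If none fails and all the arms can be placed, give a vote to the arm in $Z$.
>
> Output an arm with the most votes. If the number of samples is ever about to exceed $T_0=4\lambda W_{\mathcal P}+26\lambda G_{\mathcal P}(f+1)$, stop and output any arm.

Algorithm 1: Census

**Theorem 7** *The Census algorithm is $(0,\delta)$-PAC with sample complexity*
$$O\big(W_{\mathcal P}\log n+G_{\mathcal P}\log(1/\delta)\big).$$

With a single group this is the bound of Even-Dar et al. (2006). We analyze the run without the cutoff $T_0$, treating large deviations as a bounded number of lies in the manner of Rivest et al. (1980). A call on arm $a$ is *faulty* if an average that it inspects for some rank $l$ differs from $\theta_a$ by more than $d_l/8$.

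**Lemma 8** *With probability at least $1-\delta$, at most $f$ calls are faulty.*

**Proof** By Lemma 3, a call is faulty with conditional probability at most $\eta=2ne^{-\lambda/32}=2/(17n^2)$, given the past. There are at most $n+(2f+1)(n+1)\le3n(f+1)$ calls. The probability of more than $f$ faults is therefore at most
$$\binom{3n(f+1)}{f+1}\eta^{f+1}\le(3en\eta)^{f+1}\le n^{-(f+1)}\le\delta.\qquad■$$

**Lemma 9** *If at most $f$ calls are faulty, the best arm receives at least $f+1$ votes.*

**Proof** A non-faulty *Label* stops no later than the true rank, and its label $l$ satisfies $|\theta_a-p_l|\le d_l/4$. An arm with such a label passes every non-faulty *Test*. Conversely, an arm with any label $l$ that passes a non-faulty *Test* has $|\theta_a-p_l|\le5d_l/8$, so it fits its true rank.

If a round contains a faulty *Test*, charge the round to that call. If it contains none but some arm fails, then the label being replaced came from a faulty *Label*, and we charge the round to that call. No call is charged twice, so at least $f+1$ rounds are not charged.

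In such a round every arm of $Z$ fits its true rank, so $Z$ can be placed. Hence we are in the first case of step 1. The arm with label 1 fits only rank 1, so it is the best arm, and it receives a vote. ■

**Lemma 10** *If at most $f$ calls are faulty, at most $T_0$ samples are taken.*

**Proof** Any call takes at most $2\lambda G_{\mathcal P}$ samples. The initial labeling therefore takes at most
$$\sum_kt_k+2\lambda G_{\mathcal P}f\le4\lambda W_{\mathcal P}+2\lambda G_{\mathcal P}f .$$

Let $Z$ be a minimal set that cannot be placed. Its labels lie in one group $I$, since arms with labels in different groups never compete for a rank. After removing one arm, we can place the rest in $I$. An arm with label $l$ placed at rank $k$ has $d_l^{-2}\le4d_k^{-2}$, so testing these arms takes at most $8\lambda c(I)$ samples. Adding the removed arm and one *Label*, a round takes at most $12\lambda G_{\mathcal P}$ samples. The same bound holds when $Z$ is a single arm. The total is at most $4\lambda W_{\mathcal P}+(26f+12)\lambda G_{\mathcal P}$. ■

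We now complete the proof of Theorem 7.

**Proof** By the three lemmas, with probability at least $1-\delta$ the cutoff is not invoked and the best arm wins the vote. The bound on $T_0$ follows from $\lambda=O(\log n)$ and $\lambda f=O(\log(1/\delta))$. ■

### 3.2 The Optimal Sample Complexity

The next quantity measures how predictable each individual arm can be while the identity of the best arm remains uncertain. The entry $M_{ak}$ should be read as the probability that arm $a$ has rank $k$.

**Definition 11** *An $n\times n$ doubly stochastic matrix $M$ is admissible if $M_{a1}\le1/2$ for every $a$. Let $\mathrm{Var}_a(M)$ be the variance of $p_k$ when $k$ is drawn from row $a$. Define*
$$\frac1{H_*}=\min_{M\ \text{admissible}}\ \max_a\mathrm{Var}_a(M).$$

**Theorem 12** *For every $p\in[1/4,3/4]^n$,*
$$\frac3{16}H_*\ln\frac1{4\delta}\ \le\ T(p,\delta)\ \le\ \Big\lceil H_*\ln\frac{(n!)^2}\delta\Big\rceil .$$
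*In particular, $T(p,\delta)=\Theta(H_*\log(1/\delta))$ for $\delta\le\min\{1/16,1/n!\}$, with universal constants. The upper bound holds for all $p\in[0,1]^n$.*

We prove this in a form that also serves Section 4. Let $\Gamma$ be a finite set of mean vectors, each with a correct answer $J(\theta)$, where $J$ is not constant. A distribution $q$ on $\Gamma$ is *balanced* if no answer has probability above $1/2$. Put
$$\frac1{H(\Gamma)}=\min_{q\ \text{balanced}}\ \max_a\mathrm{Var}_q(\theta_a).$$

Algorithm 2 is a Bhattacharyya version of the edge cutting rule of Golovin et al. (2010). The lower bound runs an arbitrary algorithm on a vector that need not belong to $\Gamma$, as in Hegedüs (1995), Audibert et al. (2010) and Komiyama et al. (2022).

> **Input:** $\Gamma$, $J$, a budget $T$
> **Output:** An answer
> Let $L(\theta)$ be the likelihood of the rewards seen so far, initially 1. In each of $T$ steps, sample an arm $a$ that maximizes
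> $$\sum_{J(\theta)\ne J(\theta')}\sqrt{L(\theta)L(\theta')}\,(\theta_a-\theta'_a)^2 .$$
> Output $J(\hat\theta)$, where $\hat\theta$ maximizes $L$.

Algorithm 2: Pair Separation

**Lemma 13** *Algorithm 2 errs with probability at most $|\Gamma|^2e^{-T/H(\Gamma)}$ under every $\theta\in\Gamma$. If all the means lie in $[1/4,3/4]$, every algorithm with error at most $\delta$ on $\Gamma$ has sample complexity at least $\frac3{16}H(\Gamma)\ln\frac1{4\delta}$.*

**Proof** For a sequence of rewards $h$, let $\Phi(h)$ be the sum of $\sqrt{L(\theta)L(\theta')}$ over ordered pairs with different answers. Suppose that $\Phi(h)>0$, and draw $(\theta,\theta')$ with probability proportional to its term. The two marginals are equal; call them $q$. The events $J(\theta)=j$ and $J(\theta')=j$ are disjoint and equally likely, so $q$ is balanced.

We claim that $\theta_a$ and $\theta'_a$ have nonpositive covariance. Let
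$$U_j=\sum_{J(\theta)=j}\sqrt{L(\theta)},\qquad F_j=\sum_{J(\theta)=j}\sqrt{L(\theta)}\,(\theta_a-\mathbb E_q\theta_a),$$
and let $U$ and $F$ be their sums over $j$. The covariance equals $(F^2-\sum_jF_j^2)/\Phi(h)$. Centering gives $\sum_jF_j(U-U_j)=0$. By the Cauchy–Schwarz inequality,
$$F^2U^2=\Big(\sum_jF_jU_j\Big)^2\le U^2\sum_jF_j^2,$$
which proves the claim. Thus $\mathbb E(\theta_a-\theta'_a)^2\ge2\mathrm{Var}_q(\theta_a)$ for every arm. The sampled arm therefore has $\mathbb E(\theta_a-\theta'_a)^2\ge2/H(\Gamma)$.

For $x,y\in[0,1]$ we have
$$\sqrt{xy}+\sqrt{(1-x)(1-y)}\le\sqrt{1-(x-y)^2}\le1-\tfrac12(x-y)^2 .$$
Indeed, with $x=\sin^2\alpha$ and $y=\sin^2\beta$, the left side is $\cos(\alpha-\beta)$ and $|x-y|\le|\sin(\alpha-\beta)|$. It follows that
$$\Phi(h0)+\Phi(h1)\le\big(1-1/H(\Gamma)\big)\Phi(h),$$
and this also holds when $\Phi(h)=0$. The sum of $\Phi$ over all sequences of length $T$ is thus at most $|\Gamma|^2e^{-T/H(\Gamma)}$. A sequence $h$ on which the algorithm errs under $\theta$ has probability $L(\theta)\le\sqrt{L(\theta)L(\hat\theta)}\le\Phi(h)$. This proves the first statement.

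For the second, take an optimal balanced $q$ and let $x=\mathbb E_q\theta$. Draw $\theta$ from $q$, and compare running the algorithm on $x$ with running it on $\theta$. The bound $T$ applies to both runs, since they have the same possible trajectories. By Lemma 4(i), the divergence between the two joint laws is at most
$$\frac83\sum_a\mathbb E_x[N_a]\,\mathrm{Var}_q(\theta_a)\le\frac{8T}{3H(\Gamma)}.$$
The output differs from $J(\theta)$ with probability at least $1/2$ in the first run, where it is independent of $\theta$. In the second run this probability is at most $\delta$. Lemma 4(ii) gives the bound. ■

Theorem 12 follows.

**Proof** Let $\Gamma$ be the set of rearrangements of $p$, and let $J(\theta)$ be the best arm. Balance and the variances depend only on the probabilities $M_{ak}$. By Birkhoff's theorem, these range over all doubly stochastic matrices. Hence $H(\Gamma)=H_*$, and $|\Gamma|\le n!$. ■

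### 3.3 Counting Is Nearly Optimal

Algorithm 2 is inefficient, and $H_*$ is defined by a nonconvex problem. We now show that the explicit quantity $G$ nearly determines it. Let $K$ be the least power of two with $K\ge6\log_2n+42$.

**Theorem 14** *For every list $p$,*
$$\frac{G}{18\log_2K+37}\le H_*\le6G .$$

In both directions each arm $a$ is given a *home* rank $\rho(a)$, near which its row is concentrated. The first lemma extracts homes from a given matrix.

**Lemma 15** *Let $M$ be admissible with all row variances at most $v$. There are homes, at most two at each rank, such that $\sum_kM_{ak}(p_k-p_{\rho(a)})^2\le3v$ for every $a$. If $v<\Delta_2^2/6$, no home is at rank 1.*

**Proof** Join each arm to the ranks whose bias is within $\sqrt{2v}$ of its row mean. By Chebyshev's inequality these ranks carry at least half of the row. The columns sum to one, so any $t$ arms have at least $t/2$ neighbors. Hall's theorem, with every rank doubled, gives the homes. The second moment about a home is at most $v+2v$. A home at rank 1 would make it at least $\Delta_2^2/2$, since $M_{a1}\le1/2$. ■

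For the other direction we choose the homes first. An interval of ranks is *crowded* if it contains more homes than ranks.

**Lemma 16** *The $n$ arms can be given homes in $\{2,\dots,n\}$ such that every crowded interval $I$ avoids rank 1, contains exactly $|I|+1$ homes, and satisfies*
$$\sum_{a:\rho(a)\in I}d_I(\rho(a))^{-2}\ge G.$$

**Proof** Let $\chi_j=0$ if $\{2,\dots,j\}$ can be partitioned into intervals of cost less than $G$, and $\chi_j=1$ otherwise. Costs are always computed with respect to the whole list. Then $\chi_1=0$ and $\chi_n=1$. Put $1+\chi_k-\chi_{k-1}$ homes at each rank $k\ge2$, which makes $n$ homes in all.

The interval $\{1,\dots,j\}$ contains $j-1+\chi_j$ homes and is not crowded. For $i\ge1$, the interval $I=\{i+1,\dots,j\}$ contains $|I|+\chi_j-\chi_i$ homes. It is crowded only if $\chi_i=0$ and $\chi_j=1$, and then $c(I)\ge G$ by the definition of $\chi$.

In such an interval, ranks with two homes alternate with ranks with none, beginning and ending with two. The function $d_I$ is first nondecreasing and then nonincreasing. Pair each empty rank in the first part with the preceding double rank, and each empty rank in the second part with the following one. No double rank is used twice, and its value of $d_I$ is at most that of its partner. The sum over homes is therefore at least $c(I)$. ■

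Each crowded interval must send one unit of probability outside itself. An arm may be needed for this at $\log n$ different distances, and the next lemma reduces its load to $O(\log\log n)$. The proof is the standard passage from a Carleson condition to a sparse allocation (see Lerner and Nazarov, 2019).

Suppose that the $n$ arms have positions on the real line. A *cell* is an interval $C=[jr,(j+1)r)$, with $j$ an integer and length $r=r_C\in\{1,2,4,\dots\}$. Let $n_C$ be the number of arms in it. The cell is *heavy* if $n_C\ge r_C^2/K$.

**Lemma 17** *There are numbers $u_a(C)\ge0$, for heavy cells $C$ and arms $a$ in $C$, such that*
$$\sum_au_a(C)=\min\{n_C,r_C^2\}\ \text{ for every heavy }C,\qquad\sum_Cu_a(C)\le\log_2K+2\ \text{ for every }a.$$

**Proof** Call $\min\{n_C,r_C^2\}$ the demand of $C$, and fix a heavy cell $C$. Its subcells of length $r$ have total demand at most $\min\{n_C,\,r_Cr\}$. Use the first bound for the at most $\log_2K$ lengths above $r_C/K$, and the second bound for the rest. The total demand of $C$ and its subcells is then at most
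$$n_C\log_2K+2r_C^2/K\le(\log_2K+2)\,n_C.$$
Give every arm a stock of $\log_2K+2$. Serve the heavy cells in order of increasing length, each from the stocks of its own arms. When $C$ is served, these stocks have been used only by its subcells, so enough remains. ■

We are ready to prove Theorem 14.

**Proof** *Upper bound.* Suppose that an admissible $M$ has all row variances at most $v<1/(6G)$. Since $G\ge\Delta_2^{-2}$, Lemma 15 puts $n$ homes on the $n-1$ ranks $2,\dots,n$. Some group $I$ of an optimal grouping is thus crowded, and the rows with homes in $I$ have total mass at least 1 outside $I$. By Markov's inequality this mass is at most
$$\sum_{a:\rho(a)\in I}\frac{3v}{d_I(\rho(a))^2}\le6v\,c(I)<1,$$
a contradiction.

*Lower bound.* Rescaling the gaps multiplies $G$ and $H_*$ by the same factor, so we may assume that $G=1$. Let $v=18\log_2K+37$. If $\Delta_2^2<2v$, exchanging the two best arms with probability $1/2$ gives an admissible matrix with variances below $v$. Assume therefore that $\Delta_2^2\ge2v$.

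Place rank $k$ at the point $\Delta_k$, and place each arm at its home from Lemma 16. Apply Lemma 17, and build the following network.

- The source is joined to each arm, and each rank is joined to the sink, with capacity 1.
- Each arm has a link of infinite capacity to the ranks within distance 1 of it.
- For each heavy cell $C$ containing it, arm $a$ has a link of total capacity $2u_a(C)/r_C^2$ to the ranks within distance $3r_C$ of it.

Here a link is an edge to an auxiliary node, from which edges of infinite capacity lead to the ranks in question.

A flow of value $n$ defines a doubly stochastic matrix $M$ with
$$\sum_kM_{ak}(\Delta_k-\Delta_{\rho(a)})^2\le1+18\sum_Cu_a(C)\le v .$$
Its row variances are at most $v$, and $M_{a1}\le v/\Delta_2^2\le1/2$. It thus suffices to show that every cut has capacity at least $n$.

Let $X$ be the set of ranks on the source side of a cut. Let $o_a$ be the total capacity of the links of $a$ that reach a rank outside $X$. The cut has capacity at least $|X|+\sum_a\min\{1,o_a\}$. Each arm with its home outside $X$ contributes 1. Split $X$ into maximal intervals. An interval that is not crowded accounts for its arms through the term $|X|$. A crowded interval $I$ has one extra arm, so it remains to prove that
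$$\sum_{a:\rho(a)\in I}o_a\ge1. \tag{1}$$

The ranks adjacent to $I$ are outside $X$. Hence an arm with its home in $I$ is at distance $e_a=d_I(\rho(a))$ from a rank outside $X$. If some $e_a<1$, then $o_a=\infty$ and we are done. Otherwise associate with each such arm the cell that contains it and whose length $r$ satisfies $r\le e_a<2r$. Let $\mathcal C$ be the set of these cells.

The set $\mathcal C$ has at most four cells of each length, two for each end of $I$. By Lemma 16, $\sum_{C\in\mathcal C}n_C/r_C^2\ge1$, and hence
$$\sum_{C\in\mathcal C}\min\{1,n_C/r_C^2\}\ge1 .$$
We bound the part of this sum due to cells that are not heavy. There are at most $\frac12\log_2n+\frac72$ lengths with $r^2<32n$, and they contribute at most $(2\log_2n+14)/K\le1/3$. The remaining lengths contribute at most $4\cdot\frac1{32}\cdot\frac43=\frac16$. The heavy cells therefore contribute at least $1/2$.

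Every arm $a$ in a cell $C\in\mathcal C$ has its home in $I$ and satisfies $e_a<3r_C$. So, if $C$ is heavy, all the links associated with $C$ are counted in (1). Their total capacity is $2\min\{1,n_C/r_C^2\}$. Summing over the heavy cells proves (1). ■

The factor $\log\log n$ in this comparison is necessary, as we show in Appendix A.

**Proposition 18** *There are lists of arbitrarily large length $n$ with $G=\Omega(H_*\log\log n)$.*

### 3.4 The Two Extremes

We first give a class of lists on which the lower bound of Audibert et al. (2010) is attained.

**Corollary 19** *Suppose that any two distinct gaps differ by a factor of at least 2. Then $H_*\ge\frac34H_2$, and Census, with equal biases grouped together, has sample complexity $O(H_1\log n+H_2\log(1/\delta))$.*

**Proof** A group $I$ with gap $\Delta_I$ has $d_I\ge\Delta_I/2$. Hence $G_{\mathcal P}\le4H_2$ and $W_{\mathcal P}\le4H_1$, and Theorem 7 applies.

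Assigning the ranks $\{1\}\cup I$ uniformly at random to $|I|+1$ arms shows that $H_*\ge(|I|+1)/\Delta_I^2$. For every rank $i\ge2$ it follows that
$$i\le\sum_{I:\Delta_I\le\Delta_i}(|I|+1)\le\tfrac43H_*\Delta_i^2.\qquad■$$

Every list takes this form when its gaps are rounded down to powers of two. Rounding down can only increase $H_1$ and $H_2$, yet it can make the problem much easier.

**Corollary 20** *Let $p_1=3/4$ and $\Delta_i=\frac12\sqrt{i/n}$ for $i\ge2$. Obtain $p'$ by rounding each gap down to a power of two. For large $n$ and $\ln(1/\delta)\ge\ln^2n$,*
$$T(p,\delta)=\Theta\big(n\log n\,\log(1/\delta)\big),\qquad T(p',\delta)=\Theta\big(n\log(1/\delta)\big).$$
*On both lists every elimination algorithm needs $\Omega(n\log n\,\log(1/\delta))$ samples.*

**Proof** Both lists have $H_2=\Theta(n)$ and $H_1=\Theta(n\log n)$. By Theorems 5, 7 and 12 and Corollary 19, it remains to show that $H_*=\Omega(n\log n)$ for $p$.

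We shift ranks to make room for the best arm, as Audibert et al. (2010) do. Let $m=\lceil\sqrt n\rceil$ and $z=\sum_{j=m}^n1/j=\Theta(\log n)$. Give arms $1,\dots,m-1$ the ranks $2,\dots,m$. Choose the best arm $j\in\{m,\dots,n\}$ with probability $1/(jz)\le1/2$. Give the remaining arms the ranks $m+1,\dots,n$ in order.

An arm $a\ge m$ then has rank $1$, $a$ or $a+1$. Its second moment about $p_a$ is at most
$$\frac1{4nz}+\frac1{16nm}=O\Big(\frac1{n\log n}\Big).\qquad■$$

## 4. Learning in MDPs

We turn to the model of Section 2.2. The function $V^*$ does not depend on the names of the actions, so the learner can compute it. As in the phased algorithm of Even-Dar et al. (2006), we view state $s$ as a bandit whose arm $a$ pays $R(s,a)+\gamma V^*(s')$. This payoff has mean $Q^*(s,a)$ and lies in a known interval of length $b_s\le V_{max}$.

Rescaling that interval to $[0,1]$ gives a bandit with known biases. We mark its parameters by $s$, and put
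$$D=\sum_{s\in S}\frac1{\Delta_2(s)^2}.$$
The next theorem shows that the coefficient of $\log(1/\delta)$ covers one action in every state, but a full search in only one state.

**Theorem 21** *Let $\bar H=D+\max_sH_*(s)$.*

*(i) The optimal policy can be found with probability at least $1-\delta$ with sample complexity $O\big(\bar H\,(|S||A|\log|A|+\log(1/\delta))\big)$.*

*(ii) Given groupings $\mathcal P_s$ of finite cost, a version of Census does so with sample complexity*
$$O\Big(\sum_sW_{\mathcal P_s}\log(|S||A|)+\big(D+\max_sG_{\mathcal P_s}\big)\log(1/\delta)\Big).$$

*(iii) Suppose that all states are absorbing and the rewards are binary with means in $[1/4,3/4]$, and take $b_s=1$. Then every algorithm needs $\Omega(\bar H\ln\frac1{4\delta})$ samples, and every elimination algorithm needs $\Omega(\sum_sH_1(s)\ln\frac1{4\delta})$.*

**Proof** Let $\Gamma$ be the product of the sets of rearrangements of the individual states, and let $J(\theta)$ be the optimal policy. We claim that
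$$\max\{2D,\max_sH_*(s)\}\le H(\Gamma)\le\max\{4D,\max_sH_*(s)\}. \tag{2}$$

Randomizing in state $s$ alone shows that $H(\Gamma)\ge H_*(s)$. Next fix an arrangement and keep it with probability $1/2$. Otherwise choose a state $s$ with probability $\Delta_2(s)^{-2}/D$ and exchange its two best actions. This distribution is balanced and has all variances at most $1/(2D)$, which proves the left inequality.

For the right inequality, let $q$ be balanced with all variances at most $v$. If in some state $s$ no action is best with probability above $1/2$, then $v\ge1/H_*(s)$. Otherwise each state has an action that is best with probability $1-\alpha_s>1/2$. Its variance is at least $\alpha_s(1-\alpha_s)\Delta_2(s)^2$, so $\alpha_s\le2v/\Delta_2(s)^2$. Balance and the union bound give $1/2\le\sum_s\alpha_s\le2vD$. This proves (2).

Lemma 13, with $|\Gamma|\le(|A|!)^{|S|}$, now gives (i). It also gives the first part of (iii), because in an absorbing state a sample reveals only the reward. The second part of (iii) follows by applying the proof of Theorem 5 in each state and summing.

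For (ii), run Algorithm 1 on all state-action pairs, with $|S||A|$ in place of $n$ in $\lambda$ and $f$. If the actions of some state cannot all be placed, choose the minimal set $Z$ within that state. Otherwise let $Z$ consist of the $|S|$ actions with label 1, and vote for this policy if they all pass.

Lemmas 8 and 9 hold with the same proofs. In Lemma 10, write $\bar G=\max_sG_{\mathcal P_s}$. The initial labeling now takes at most $4\lambda\sum_sW_{\mathcal P_s}+2\lambda\bar Gf$ samples, and each round takes at most $12\lambda\bar G+2\lambda D$. Setting the cutoff to the resulting total proves (ii). ■

Using a single group in each state gives the following bound.

**Corollary 22** *If $V^*(s)-Q^*(s,a)\ge\Delta$ for every suboptimal action, the optimal policy can be found with probability at least $1-\delta$ with sample complexity*
$$O\Big(\frac{\max_sb_s^2}{\Delta^2}\Big(|S||A|\log(|S||A|)+(|S|+|A|)\log\frac1\delta\Big)\Big).$$

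In the setting of Theorem 21(iii), with all gaps equal to $\Delta$, elimination needs $\Omega(|S||A|\Delta^{-2}\log(1/\delta))$ samples. For small $\delta$ it therefore loses a factor of order $\min\{|S|,|A|\}$.

## 5. Future Directions

Our bounds match up to constants once $\log(1/\delta)$ is of order $n\log n$, or of order $\log^2n$ for the lists of Corollary 19. At constant confidence $\Omega(H_1)$ samples are needed, and we have not determined how the sample complexity passes from one regime to the other. We also do not know whether $H_*$ can be approximated within a constant, or attained, in polynomial time. A third question is the identification of an $\varepsilon$-optimal arm, where several answers may be correct and Lemma 13 does not apply.

## Appendix A. Proof of Proposition 18

We place the ranks on the line according to their gaps, with rank 1 at 0. The scale does not affect $G/H_*$. Let $B$ be a large integer, and put $\ell_s=B^{B^2-s}$.

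**The list.** A *tile* is a half-open interval of length $\ell_0$, subdivided recursively into $B$ equal parts. A part of depth $s$ has length $\ell_s$ and an address $(b_1,\dots,b_s)\in\{1,\dots,B\}^s$, numbered from the left. It is *active* if $\sum_{i\le s}b_i^{-2}<1$, which forces $s<B^2$. Each active part of depth $s$ puts $(\ell_s/B)^2$ ranks at its left endpoint. A tile holds at most $\ell_0^2$ ranks.

Let $L=\lceil\ln B\rceil$ and $U=L\ell_0$. Cover $[U,4^LU)$ by consecutive tiles. In addition, for $i=0,\dots,L-1$, put a *cluster* of $(4^iU)^2/L$ ranks at $4^iU$. Then $n\le B^{O(B^2)}$, so $\log\log n=O(L)$. We show that $G\ge1$ and $H_*=O(1/L)$.

**The bound on $G$.** Let $I$ be the first group of a grouping. If it is the only group, each cluster contributes $1/L$ to its cost, so $c(I)\ge1$.

Otherwise let $y$ be the position of the first rank after $I$. If a rank of $I$ is also at $y$, the cost is infinite. If not, consider the nested parts that contain the points just to the left of $y$, and let $(b_1,b_2,\dots)$ be their address. The ranks put by the active part of depth $s$ belong to $I$ and are within $b_{s+1}\ell_s/B$ of $y$. They contribute at least $b_{s+1}^{-2}$ to the cost. Summing over the active parts gives $c(I)\ge1$.

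**A random cut.** Choose a point $x$ in a fixed tile by drawing the digits of its address independently, with probabilities proportional to $\min\{b-1,B-b\}$. The normalizing sum lies between $B^2/8$ and $B^2/4$. Given the part of depth $s$ that contains $x$, the distance from $x$ to a given endpoint of this part is always at least $\ell_{s+1}$. It is at most $r$ with probability at most $8r^2/\ell_s^2$.

Define $g(z)=\sup_{r>0}\mathbf P[|x-z|\le r]/r^2$. If $z$ is a multiple of $\ell_s$, considering $r<\ell_s$ and $r\ge\ell_s$ separately gives
$$g(z)\le8\,\mathbb E\big[\max\{\ell_s,|x-z|\}^{-2}\big].$$
Let $Y_s$ be the set of left endpoints of the active parts of depth $s$ in all the tiles. Then
$$\sum_{\text{tile ranks }k}g(\Delta_k)\le\frac8{B^2}\,\mathbb E\sum_s\sum_{z\in Y_s}\min\Big\{1,\frac{\ell_s^2}{(x-z)^2}\Big\}.$$
The inner sum is always $O(1)$, since $Y_s$ consists of multiples of $\ell_s$.

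Let $\tau$ be the first depth at which the part containing $x$ is inactive. For $s>\tau$, no point of $Y_s$ lies in the interior of that part. All these points are thus at distance at least $\ell_{\tau+1}$ from $x$, and the inner sum is $O(B^{\tau+1-s})$. The double sum is therefore $O(\tau)$.

Wald's identity gives $\mathbb E[\tau]\,\mathbb E[b_1^{-2}]\le2$, and $\mathbb E[b_1^{-2}]=\Omega(B^{-2}\log B)$. We conclude that
$$\sum_{\text{tile ranks }k}g(\Delta_k)=O(1/L). \tag{3}$$

**The bound on $H_*$.** Let $M$ be admissible with row variances at most $v$. We must show that $v=\Omega(L)$, so we may assume that $v<U^2/6$. Take the homes of Lemma 15, none of which is at rank 1.

A row with its home at position $z$ puts expected mass at most
$$\sum_kM_{ak}\,\mathbf P\big[|x-z|\le|\Delta_k-z|\big]\le3v\,g(z)$$
on the far side of $x$. By (3), every tile therefore contains a point, occupied by no rank, across which the rows with homes at tile ranks send total mass $O(v/L)$. For $i=1,\dots,L-1$, choose such a point $x_i$ in the tile that begins at $2\cdot4^{i-1}U$.

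These points split the ranks $2,\dots,n$ into $L$ intervals, each containing one cluster. One of the intervals is crowded, so its rows put mass at least 1 outside it. This mass has three sources.

- The cluster, say at $4^iU$, is at distance at least $4^{i-1}U$ from every rank outside the interval. Its rows contribute at most $96v/L$.
- Rows at tile ranks send $O(v/L)$ across the at most two bounding points.
- Rows at tile ranks send at most $6v\sum_{j\ge L}j^{-2}=O(v/L)$ to rank 1. This is because the tiles begin at points $j\ell_0$ with $j\ge L$ and hold at most $\ell_0^2$ ranks each.

Hence $1\le O(v/L)$, as required. ■
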